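# A Short Proof that Hard Clustering Approximates Soft Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft clustering lets a point divide its membership among several centers. Aggarwal and Krishnan showed that optimal k-means centers are $O(k^{m/(1-m)})$-competitive for soft k-means with parameter $0<m<1$. Their result turns batch and streaming algorithms for k-means into algorithms for the soft problem.

In this paper, we prove their theorem by one chain of three inequalities. The proof gives the smaller factor $k^m$, and a variant that uses no convexity gives $2k^m$. We also show that $k^m$ is within a factor of two of the worst case.

## 1 Introduction

A clustering objective charges each data point according to its distances from $k$ centers. In *hard clustering*, a point pays its squared distance to the nearest center. In *soft clustering*, it pays a weighted average of its squared distances to all the centers, with less weight on the distant ones. Many algorithms with provable guarantees exist for the hard problem, including algorithms for data streams. It is therefore useful to know how much is lost when their output is used for the soft problem.

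Aggarwal and Krishnan [1] studied this question when the weight of a center at distance $r$ is proportional to $r^{-2/m}$. Their main result [1, Theorem 4.1] bounds the loss by $O(k^{m/(1-m)})$, and their proof gives the explicit factor $k^{m/(1-m)}$.

### 1.1 Our Contributions

Our main contribution is a simpler proof of this result. Regard the weights of a point as a distribution on the centers, so that its soft cost is the mean squared distance to a random center. We bound the $(1/m)$-th moment of the squared distance in place of its mean. At this exponent the weights cancel the distances, so each of the $k$ centers contributes the same amount. Taking the $m$-th power gives the factor $k^m$.

This factor is sublinear in $k$ for every $m<1$. The earlier factor is at least $k$ when $m\ge 1/2$, and its exponent is unbounded as $m\to1$. The proof is in Section 4 and uses only the definitions and the concavity of $t^m$. Even concavity can be dropped at the price of a factor of two. Section 5 records the algorithmic consequences, and Section 6 gives an independent example showing that the exponent $m$ is optimal.

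## 2 Previous Work

The only earlier proof of the theorem that we know is the original one [1, (4.1)–(4.5)]. It expands the cost of a point as a quotient of two sums of negative powers of distances. It then rewrites the denominator through the terms of the numerator, applies Jensen's inequality with uniform weights, and estimates the resulting power sum of order $1-1/m$ by its largest term. We keep its outer plan, which is to bound the soft cost of each point above and below by multiples of the hard cost, and we keep its easy lower bound. We replace the upper bound, where the work lies, by an argument that never forms the quotient.

Blömer, Brauer and Bujna [4] give a short comparison, within a factor $k^{q-1}$, between the k-means cost and the usual fuzzy k-means cost. In that objective the memberships are raised to a power $q>1$. It lies below the hard cost, whereas the objective of [1] lies above it, so their lemma does not give the upper bound needed here.

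Our ingredients are classical. The soft cost of a point is a Lehmer mean of its squared distances. Our Jensen step compares it with the power mean of order $-1/m$, which is a special case of the known comparison of Gini means (see [5]). Xu and Lange [8] use such power means as clustering objectives. The memberships are an instance of the power mechanism of Epasto *et al.* [6]. The split into near and far centers in our convexity-free variant follows the standard analysis of the exponential mechanism of McSherry and Talwar [7]. No result from these works is assumed below.

## 3 Problem Definition and Known Results

### 3.1 k-means problem

Let $\mathcal X\subset\mathbb R^d$ be finite, let $\mathcal C=(c_1,\dots,c_k)$ be a list of centers, and write $d(x,c)=\|x-c\|$. The hard cost of $\mathcal C$ is

$$\Psi(\mathcal C)=\sum_{x\in\mathcal X}\min_i d(x,c_i)^2. \tag{3.1}$$

### 3.2 Soft k-means

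Fix $0<m<1$. As in [1], the membership of $x$ in cluster $i$ is

$$u_i(x)=\frac{1}{\sum_{j=1}^k\big(d(x,c_i)/d(x,c_j)\big)^{2/m}}. \tag{3.2}$$

These numbers are nonnegative and sum to one. If $x$ coincides with a center, its whole membership goes to the centers located at $x$. The soft cost of $\mathcal C$ is

$$\Phi(\mathcal C)=\sum_{x\in\mathcal X}\sum_{i=1}^k u_i(x)\,d(x,c_i)^2. \tag{3.3}$$

Let $\Psi_{\rm opt}$ and $\Phi_{\rm opt}$ be the infima of the two costs over all lists of $k$ centers. A list is *$\beta$-competitive* for a cost if its cost is at most $\beta$ times the infimum.

### 3.3 Batch and streaming k-means

The following results are needed only in Section 5.

**Theorem 3.1** ([3]). *The k-means++ seeding runs in time $O(nkd)$ on $n$ points and returns $k$ centers with $\mathbb E\,\Psi(\mathcal C)\le 8(\ln k+2)\,\Psi_{\rm opt}$.*

**Theorem 3.2** ([2]). *For fixed $\alpha>0$ and sufficiently large $n$, a randomized one-pass algorithm with memory $n^\alpha$ is $O(\log k)$-competitive for k-means on a stream of $n$ points.*

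## 4 k-means as an approximation for soft k-means

Since $k^m\le k^{m/(1-m)}$, the case $\beta=1$ of the following theorem contains [1, Theorem 4.1], including its explicit constant.

**Theorem 4.1.** *Centers that are $\beta$-competitive for k-means are $\beta k^m$-competitive for soft k-means.*

*Proof.* Fix any centers and a point $x$. Write $u_i=u_i(x)$, $d_i=d(x,c_i)$ and $\delta=\min_i d_i$. If $\delta=0$, both costs of $x$ vanish, so assume $\delta>0$. Keeping only the term of the nearest center in the denominator of (3.2) gives

$$u_i\,d_i^{2/m}\le\delta^{2/m}\qquad\text{for every } i. \tag{4.1}$$

Hence

$$\delta^2\;\le\;\sum_{i=1}^k u_i\,d_i^2\;\le\;\Big(\sum_{i=1}^k u_i\,d_i^{2/m}\Big)^{m}\;\le\;k^m\delta^2. \tag{4.2}$$

The first inequality says that an average is at least the minimum, the second is the concavity of $t\mapsto t^m$, and the third is (4.1). Summing over $x$ shows that $\Psi\le\Phi\le k^m\Psi$ for every list of centers. In particular $\Psi_{\rm opt}\le\Phi_{\rm opt}$. If $\mathcal C$ is $\beta$-competitive for k-means, then

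$$\Phi(\mathcal C)\le k^m\,\Psi(\mathcal C)\le\beta k^m\,\Psi_{\rm opt}\le\beta k^m\,\Phi_{\rm opt}.\qquad\square$$

**A variant without convexity.** The theorem in the $O(\cdot)$ form stated in [1] follows from (4.1) by counting alone. Scale so that $\delta=1$. The centers with $d_i^2\le k^m$ together contribute at most $k^m$ to $\sum_i u_id_i^2$, since their memberships sum to at most one. Each of the other centers contributes

$$u_i\,d_i^2\le (d_i^2)^{1-1/m}\le (k^m)^{1-1/m}=k^m/k,$$

by (4.1) and because $1-1/m<0$. There are at most $k$ of them, so the total is at most $2k^m$. Thus $\Psi\le\Phi\le2k^m\Psi$, and the proof ends as before.

## 5 Streaming Soft k-means

The comparison $\Psi\le\Phi\le k^m\Psi$ holds for every data set and every list of centers. It therefore applies to each outcome of a randomized algorithm, and it transfers guarantees that hold in expectation or with a given probability. Theorems 3.1 and 3.2 give the following.

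**Corollary 5.1.** *The k-means++ seeding satisfies $\mathbb E\,\Phi(\mathcal C)\le 8k^m(\ln k+2)\,\Phi_{\rm opt}$. Under the hypotheses of Theorem 3.2, the algorithm of [2] is $O(k^m\log k)$-competitive for soft k-means, using one pass and memory $n^\alpha$.*

The same reasoning covers the moving window model of [1, Section 5], with $\mathcal X$ equal to the current window. Whenever an algorithm holds $\beta$-competitive k-means centers for the window, those centers are $\beta k^m$-competitive for soft k-means on it.

## 6 A Worst-Case Example

We finish by showing that a loss of order $k^m$ can occur even when k-means is solved exactly.

**Theorem 6.1.** *For every $k$ and every $0<m<1$, there is a data set with optimal k-means centers $\mathcal C$ such that $\Phi(\mathcal C)\ge\frac12k^m\,\Phi_{\rm opt}>0$.*

*Proof.* Put $T=k^m$. Any set of more than $k$ distinct points has $\Phi_{\rm opt}\ge\Psi_{\rm opt}>0$. If $T\le2$, any such set will do, so assume $T>2$. Take pairwise orthogonal vectors, of which $N\ge2$ are *short*, with squared norm $1$, and $k-1$ are *long*, with squared norm $T-1$.

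The k-means optimum is the least cost of a partition into $k$ nonempty clusters, each served by its centroid. By orthogonality, a cluster $S$ containing $\ell_S$ long vectors costs

$$\sum_{x\in S}\|x\|^2-\frac1{|S|}\sum_{x\in S}\|x\|^2=\sum_{x\in S}\|x\|^2-1-(T-2)\frac{\ell_S}{|S|}.$$

A partition is therefore optimal exactly when it maximizes $\sum_S\ell_S/|S|$. This sum is at most $k-1$, with equality when each long vector forms its own cluster. Hence the long vectors and the centroid of the short vectors form an optimal list $\mathcal C$.

Each short vector has squared distance $1-1/N$ from that centroid and squared distance $T$ from the other $k-1$ centers. Since $T^{-1/m}=1/k$, its soft cost tends, as $N\to\infty$, to

$$\frac{1+(k-1)T/k}{1+(k-1)/k}=\frac{k+(k-1)T}{2k-1}\ge\frac{kT}{2k-1}>\frac T2,$$

where we used $k\ge T$. On the other hand, letting all $k$ centers tend to the origin shows that $\Phi_{\rm opt}\le N+(k-1)(T-1)$. Thus $\Phi(\mathcal C)/\Phi_{\rm opt}>T/2$ for all sufficiently large $N$. $\square$

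By Theorems 4.1 and 6.1, the worst-case competitive ratio of optimal k-means centers, over all dimensions, lies between $k^m/2$ and $k^m$.
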